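# Rank d + 1 Is Sufficient for Reaching the Bayes Risk: A Gaussian Perspective on Deep Low-Rank Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aiad, Yang and Zhang state that if the mean-field training dynamics of a low-rank random feature network converges, then its limit minimizes the population loss. This paper proves a global convergence theorem for that architecture with no hypothesis on the trajectory. The network has any depth, ReLU or Leaky ReLU activation, Xavier initialization, and rank larger than the intrinsic dimension $d$ of the inputs. All layers are trained, and the hidden learning rates eventually decay relative to that of the output layer. Almost surely, the population risk converges to the Bayes risk, simultaneously for all input densities, noisy targets, smooth convex losses and starting points. The convergence is polynomial for Lipschitz targets, and wide networks trained on finite samples are consistent. The main step is geometric: no change of the hidden weights of finite norm can destroy the almost-everywhere injectivity of the hidden representation. The rank threshold $d+1$ is sharp.

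**Keywords** mean-field theory, low-rank neural networks, random features, Bayes risk, Gaussian fields, non-convex optimization

## 1 Introduction

A low-rank random feature (RF-LR) network alternates wide layers of frozen random neurons with trainable projections onto $r$ channels. Its training problem stays non-convex at infinite width. The main theorem of Aiad, Yang and Zhang [1, Theorem 2.2] asserts that, at any depth, the limit of the training dynamics is a global minimizer, provided that the weights converge.

This proviso cannot be checked before training, and it can be impossible to satisfy together with the conclusion. For example, network outputs are continuous, so for a regression function with a jump the Bayes risk can be approached only along weights that do not converge. The question addressed here is: *can global convergence be proved without knowing how the weights behave?*

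**Theorem 1.1 (informal).** *Take an infinitely wide RF-LR network of any depth with Xavier initialization and rank $r\ge d+1$. Train the output layer at rate $1$ and the hidden layers at rate $\min(1,t_0/t)$, for an arbitrary $t_0$. Almost surely, the population risk converges to the Bayes risk for every target.*

The contributions are as follows.

- **Unconditional global convergence** (Theorem 2.2). No convergence, boundedness or non-degeneracy of the trajectory is assumed, and labels may be noisy. For unrestricted learning rates, convergence of all weights is replaced by a polynomial growth bound on the hidden weights.
- **Rates and finite networks** (Theorems 2.3 and 2.4). The excess risk decays polynomially for Lipschitz targets and bounded densities. Finite networks trained on finite samples approach the Bayes risk.
- **Training cannot erase the input** (Theorem 3.1). On one event of probability one, every choice of hidden weights gives a representation with a Lipschitz inverse outside a small set. Rank $d$ does not suffice (Proposition 3.2).

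The hypotheses are not a subset of those of [1]. The initial weights are at the Xavier scale, the activation is piecewise linear, and the inputs have a density in dimension $d<r$. Some change is necessary, because at the smaller initialization scale of [1] even the conditional statement fails (Remark 2.1). For equal constant learning rates without weight decay, the result here remains conditional.

Section 2 states the convergence results, Section 3 treats the hidden features, and Section 4 concludes. The appendices contain the proofs.

### 1.1 Related work

**Mean-Field Theory for Neural Networks.** The global optimality theorems of Chizat and Bach [2] and of Nguyen and Pham [3] assume convergence of the dynamics. So does the recent extension of [2] by Petit, Poon and Peyré [4]. Chen, Vanden-Eijnden and Bruna [5] obtain unconditional results on finite training sets, with one trained layer.

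Tsipory et al. [6] treat deep networks on finite training sets under Langevin noise. They transfer very likely properties of the initialization to later times by a change of measure. Lemma C.1 below is related in spirit, but it needs no noise and covers all weights at once.

A faster output layer was used for shallow networks by Marion and Berthier [7] and by Barboni, Peyré and Vialard [8]. Here the ratio of the rates may equal one for an arbitrarily long time, and the cumulative hidden learning rate may be infinite.

**Low-Rank and Random Features.** The architecture is due to Zhang, Zhao, Zhong and Zhou [9]. Wide networks with bottlenecks start as compositions of Gaussian processes [10]. Littwin et al. [11] derive training equations for one bottleneck and show that its features move.

**Almost-Everywhere Injectivity.** Barański, Gutman and Śpiewak [12] prove that a typical perturbation of a Lipschitz map into more than $d$ dimensions is injective on a set of full measure. Typicality says nothing about the limits of training, which may be exceptional points. Theorem 3.1 has no exceptional weights. Its proof uses local nondeterminism, as in Pitt [13], and the combination of Gaussian shifts and small balls used by Kuelbs and Li [14].

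## 2 Main Results and Proof Ideas

### 2.1 Low-Rank Random Feature Architecture

Let $\varphi(s)=\max(s,\alpha s)$ with $0\le\alpha<1$. As in [1, Eq. (1)], set $h_0=x\in\mathbb R^{d_0}$ and
$$h_\ell=\frac1N\sum_{j=1}^N w_{\ell,j}\,\varphi(a_{\ell,j}\cdot h_{\ell-1}+b_{\ell,j})+c_\ell\in\mathbb R^{r_\ell},\qquad \ell=1,\dots,L. \tag{1}$$
Here $r_\ell=r$ for $\ell<L$, and $r_L=1$. The pairs $(a_{\ell,j},b_{\ell,j})$ are frozen independent standard Gaussian vectors.

*Xavier initialization* means that $c_\ell=0$ and that the coefficients $w_{\ell,j}/N$ are independent $N(0,I/N)$ vectors. Displacements from the initialization, and gradients, are measured in the mean-field norm, whose square is $N^{-1}\sum_j|\Delta w_{\ell,j}|^2+|\Delta c_\ell|^2$.

### 2.2 Mean-Field Forward Equations

Let $\gamma$ be the law of $(a,b)$ in a given layer. Put
$$\phi(z)=\varphi(a\cdot z+b)\in L^2(\gamma),\qquad \Phi(z)=(\phi(z),1)\in L^2(\gamma)\oplus\mathbb R .$$
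As $N\to\infty$, the initial layer maps converge in law to independent centered Gaussian fields $G_\ell$. Their coordinates are independent, with covariance $\langle\phi(z),\phi(z')\rangle$.

The trainable variable is the displacement $W_\ell\in(L^2(\gamma)\oplus\mathbb R)^{r_\ell}$, and the network is
$$g_\ell(z)=G_\ell(z)+\langle W_\ell,\Phi(z)\rangle,\qquad h_\ell=g_\ell\circ h_{\ell-1},\qquad f_W=h_L .$$

### 2.3 Mean-Field Backward Equations (ODEs)

Write $R(f)=\mathbb E\,\mathcal L(Y,f(X))$ and $R(W)=R(f_W)$. The Bayes risk is $R^*=\inf\{R(f):f\in L^2(P_X)\}$. Training follows
$$\dot W_\ell=-\xi_\ell(t)\nabla_\ell R(W),\qquad \nabla_\ell R=\mathbb E\big[\partial_2\mathcal L(Y,f_W(X))\,B_\ell\otimes\Phi(h_{\ell-1})\big], \tag{2}$$
where $B_L=1$ and $B_\ell=Dg_{\ell+1}(h_\ell)^\top B_{\ell+1}$. Put $\Xi_\ell(t)=\int_0^t\xi_\ell$.

### 2.4 Assumptions

Fix $L\ge2$, the cube $I=[0,1]^d$, and a $C^2$ embedding $\iota$ of a neighborhood of $I$ into $\mathbb R^{d_0}$.

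- ***Inputs and Rank.*** $X=\iota(U)$, where $U$ has a density on $I$, and $r\ge d+1$.
- ***Loss Regularity.*** $\mathcal L\ge0$, $\mathbb E\,\mathcal L(Y,0)<\infty$, and $\mathcal L(y,\cdot)$ is convex with $K$-Lipschitz derivative.
- ***Schedules.*** Each $\xi_\ell\ge0$ is measurable and locally bounded, and $\Xi_L(t)\to\infty$.

Taking $d=d_0$ covers every compactly supported input density. The square, Huber and logistic losses are allowed.

### 2.5 Mean-Field ODEs Have Global Solutions

**Theorem 2.1 (Existence).** *Almost surely, (2) has a solution on $[0,\infty)$ from every starting point. Every solution satisfies*
$$\frac{d}{dt}R(W)=-\sum_\ell\xi_\ell\|\nabla_\ell R\|^2,\qquad \|W_\ell(t)-W_\ell(0)\|^2\le R(W(0))\,\Xi_\ell(t). \tag{3}$$

The proof is in Appendix B. Uniqueness is not needed, since the results below hold for every solution.

### 2.6 Global convergence

Let $\rho(t)=\sup_{s\le t}\max_{\ell<L}\|W_\ell(s)\|$.

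**Theorem 2.2 (RF-LR training reaches the Bayes risk).** *There is $\theta=\theta(d,d_0,r,L)>0$ such that, for almost every $(G_1,\dots,G_L)$, the following hold simultaneously for all data laws, losses and schedules of Section 2.4, all starting points and all solutions.*

1. *If $\Xi_\ell(t)=O(\Xi_L(t)^{2\theta})$ for all $\ell<L$, then $R(W(t))\to R^*$.*
2. *For arbitrary schedules, either $R(W(t))\to R^*$ or $\rho(t)/\Xi_L(t)^\theta\to\infty$.*
3. *Let all $\xi_\ell\equiv1$, and add a decay term $-\omega W_\ell$ to (2) for $\ell<L$, with any $\omega>0$. Then $t^{-1}\int_0^tR(W(s))\,ds\to R^*$.*
4. *Even if the loss is not convex, $\nabla_LR(W)=0$ implies $\mathbb E[\partial_2\mathcal L(Y,f_W(X))\mid X]=0$ almost surely.*

Part 1 gives Theorem 1.1, since there $\Xi_\ell(t)=O(\log t)$. It also allows constant hidden rates with a polynomially increasing output rate.

Part 2 shows that bounded hidden weights suffice, whatever the output weights do. Part 4 gives zero risk at every stationary point for noiseless labels under the loss condition $\partial_2\mathcal L=0\Rightarrow\mathcal L=0$ of [1].

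**High-level proof idea.** The argument of [1] uses the first layer and needs the backpropagated signal to be nonzero. The argument here uses the last layer, in which the risk is convex. By Theorem 3.1, whenever the hidden weights have norm at most $n$, an output weight of norm at most $n^p$ nearly attains the Bayes risk. This yields a Łojasiewicz-type inequality on the whole parameter space, and (3) controls $n$.

*Remark 2.1 (The initialization scale matters).* The three-layer system of [1] has weights of order one and reads
$$\hat y=\mathbb E\Big[w_2\,\varphi_2\Big(\sum_kL_kf_k\Big)\Big],\qquad f_k=\mathbb E[w_{1,k}\,\varphi_1(L^0x)].$$
Let $\varphi_2$ be the sigmoid, or any smooth function with bounded derivatives and $\varphi_2(0)\varphi_2'(0)\neq0$. Let the $L_k$ be uniform on $[-1,1]$. Draw independent Gaussian weights with $\mathbb Ew_{1,k}=0$ and $\mathbb Ew_2=1/\varphi_2(0)$. Use the square loss with $X$ uniform on $[-1,1]$ and $Y=1+X$.

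Then $f_k\equiv0$ and $\hat y\equiv1$. The residual has mean zero and the signals $\varphi_2'(0)\mathbb E[L_kw_2]$ vanish, so the initialization is stationary. It beats the zero predictor, as the non-degeneracy assumption of [1] requires.

It is not a minimizer. Replacing $w_2$ by $w_2+L_1$ and $f_1$ by $\varepsilon\psi$ changes $\hat y$ by $\frac13\varepsilon\varphi_2'(0)\psi+O(\varepsilon^2)$. If $\mathbb E[X\psi(X)]\ne0$, this lowers the risk for small $\varepsilon$ of the right sign.

### 2.7 Quantitative Guarantees

**Theorem 2.3 (Rate).** *In Theorem 2.2(1), suppose that $U$ has a bounded density and that a Lipschitz function attains $R^*$. Then*
$$R(W(t))-R^*=O\big(\Xi_L(t)^{-\theta}\big).$$
*The implied constant may depend on the realization of $G$ and on the starting point.*

**Theorem 2.4 (Finite width and finite samples).** *Fix a data law, a loss and schedules as in Theorem 2.2(1). Let $N_\nu,m_\nu\to\infty$ at any relative speed. Let $f_t^\nu$ be the network (1) of width $N_\nu$, trained for time $t$ from Xavier initialization by the Clarke subgradient version of (2) on $m_\nu$ independent samples. Then, for every $\varepsilon>0$,*
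$$\lim_{t\to\infty}\ \limsup_{\nu\to\infty}\ \mathbb P\big(R(f_t^\nu)>R^*+\varepsilon\big)=0 .$$

Theorems 2.2 and 2.3 are proved in Appendix D, and Theorem 2.4 in Appendix E.

## 3 Feature Learning

From now on each $h_\ell$ is viewed as a function on $I$, so that $h_0=\iota$. The Lebesgue measure of $A$ is written $|A|$.

### 3.1 Mechanism: Training Cannot Erase the Input

**Theorem 3.1 (Injectivity for all hidden weights).** *Let $r\ge d+1$. There is $q=q(d,d_0,r,L)$ such that the following holds almost surely for all large integers $n$. For every $W$ with $\max_{\ell<L}\|W_\ell\|\le n$, there is a compact set $S\subset I$ with $|I\setminus S|\le1/n$ and*
$$|h_{L-1}(u)-h_{L-1}(u')|\ge n^{-q}|u-u'|\qquad\text{for all }u,u'\in S.$$

*Proof sketch.* Suppose that some weights fold a set of positive measure onto another. At a small scale $\eta$, this forces about $\eta^{-d}$ separate coincidences. An untrained Gaussian network shows so many coincidences with probability at most $\exp(-\eta^{-0.99d})$. On the other hand, adding a little fresh noise to the initialization imitates any given weights with probability at least $\exp(-\eta^{-0.95d})$. So an initialization admitting such weights is extremely unlikely. The full proof is in Appendix C. □

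### 3.2 The Rank Threshold

**Proposition 3.2.** *If $r\le d$, then Theorem 3.1 and Theorem 2.2(1) fail with positive probability.*

*Proof.* Let $U$ be uniform, and let $\pi(u)=((u_1-\frac12)^2,u_2,\dots,u_r)$. At the two points $u^\pm=(\frac12\pm\frac14,\frac12,\dots,\frac12)$, the map $\pi$ is a submersion and takes the same value.

The map $\pi\circ\iota^{-1}$ can be approximated in $C^1$ by smooth maps on $\mathbb R^{d_0}$. By Lemma B.1(b,d) and (4) below, $h=G_1\circ\iota$ is therefore as close to $\pi$ in $C^1$ as we wish with positive probability.

In that case $h$ pushes Lebesgue measure on disjoint neighborhoods of $u^+$ and $u^-$ to two measures whose densities are positive on a common open set. Hence $U$ is not a function of $h(U)$, and Theorem 3.1 fails at $W=0$.

For some $j$, we thus have $\mathbb E\operatorname{Var}(U_j\mid h(U))>0$ with positive probability. Take $Y=U_j$, the square loss, $W(0)=0$, and $\xi_\ell=0$ for $\ell<L$. The risk then stays bounded away from $R^*=0$. □

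## 4 Conclusion

At rank $d+1$ and above, the randomness of Xavier initialization removes all spurious stationary points of the population risk. It does so quantitatively enough to give convergence along unbounded trajectories. The exponent $\theta$ produced by the proof is small and deteriorates with depth, and the proof does not show that training the hidden layers improves the rate. Whether the second alternative of Theorem 2.2(2) can occur for equal constant rates remains open.

## A Notation and Gaussian Tools

The open ball of radius $\Lambda$ about the origin is $\mathbb B_\Lambda$, and $\sigma_{\min}(J)=\min_{|\mathbf e|=1}|J\mathbf e|$. With $[\cdot]_{2/5}$ the Hölder seminorm, put
$$\|g\|_*=|g(0)|+\sup\|Dg\|+[Dg]_{2/5}.$$
Let $\mathcal H=\{\langle w,\phi(\cdot)\rangle:w\in L^2(\gamma)\}$, normed by the least $\|w\|$. This is the Cameron–Martin space of one coordinate $G$ of a layer. The same symbol is used for vector-valued functions.

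Two standard inequalities are used (see [15]). For a symmetric Borel set $A$ and $v\in\mathcal H$, the shift inequality is
$$\mathbb P(G-v\in A)\ge e^{-\|v\|_{\mathcal H}^2/2}\,\mathbb P(G\in A). \tag{4}$$
For a closed symmetric convex set $A$ and a centered variable $\zeta$ jointly Gaussian with $G$, the Khatri–Šidák inequality is
$$\mathbb P(G\in A,\ |\zeta|\le s)\ge\mathbb P(G\in A)\,\mathbb P(|\zeta|\le s). \tag{5}$$

## B Technical Lemmas and Proof of Existence

**Lemma B.1 (One layer).** *Let the input dimension be $k$, and let $\Lambda\ge1$ and $0<s\le\frac12$. Constants depend only on $k$ and $\alpha$, and exponents only on $k$.*

*(a) The map $\phi$ is $C^1$, and $\mathcal H$ contains the affine functions. Moreover $\|v\|_*\le C\|v\|_{\mathcal H}$, and $\|G\|_*<\infty$ almost surely.*

*(b) Every $F\in C_c^\infty(\mathbb R^k)$ agrees on $\mathbb B_\Lambda$ with some $v\in\mathcal H$ satisfying $\|v\|_{\mathcal H}\le C\Lambda^C\|F\|_{H^{(k+3)/2}}$.*

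*(c) Let $z\in\mathbb B_\Lambda$, and let $\mathcal F$ be generated by the values $G(z')$ with $z'\in\mathbb B_\Lambda$ and $|z'-z|\ge s$. Then*
$$\operatorname{Var}(G(z)\mid\mathcal F)\ge c\Lambda^{-C}s^3,\qquad \operatorname{Cov}(\nabla G(z)\mid\mathcal F)\succeq c\Lambda^{-C}s\,\mathrm{Id}.$$

*(d) Let $E$ be a union of $m\ge1$ balls of radius $2s$ with centers in $\mathbb B_\Lambda$. Then*
$$\mathbb P\big(|G|\le Cs^{7/5}\text{ and }|\nabla G|\le Cs^{2/5}\text{ on }E\big)\ge\big(s/(C\Lambda)\big)^{Cm}.$$

*Proof.* (a) For $y\in\mathbb S^k$, put $\psi(y)=\varphi'((a,b)\cdot y)\,a$. The length and direction of $(a,b)$ are independent. A uniformly random hyperplane through the origin separates $y$ from $y'$ with probability $\angle(y,y')/\pi$. Hence
$$\|\psi(y)-\psi(y')\|^2_{L^2(\gamma)}\le C|y-y'|.$$
The map $z\mapsto\hat z=(z,1)/|(z,1)|$ is Lipschitz. Integration along segments shows that $\phi$ is $C^1$ with $D\phi(z)=\psi(\hat z)$. This derivative is bounded and $\frac12$-Hölder, which gives the bound on $\|v\|_*$.

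Write $G(z)=\mathcal N(\phi(z))$ with $\mathcal N$ an isonormal process on $L^2(\gamma)$. By Kolmogorov's criterion, $\mathcal N(\psi(y))$ has a $\frac25$-Hölder version on the compact sphere. Its value at $\hat z$ is $\nabla G(z)$, so $\|G\|_*<\infty$.

Finally, Gaussian integration by parts gives $\mathbb E[(a,b)\varphi(a\cdot z+b)]=\frac{1+\alpha}2(z,1)$. So affine functions lie in $\mathcal H$.

(b) Fourier inversion in polar coordinates gives
$$F(z)=\int_{\mathbb S^{k-1}}F_\vartheta(\vartheta\cdot z)\,d\vartheta,\qquad F_\vartheta(y)=c_k\int_{\mathbb R}\hat F(t\vartheta)|t|^{k-1}e^{ity}\,dt .$$
The functions $F_\vartheta$ are real. By Plancherel's theorem, $\int\|F_\vartheta\|_{H^2(\mathbb R)}^2d\vartheta\le C\|F\|^2_{H^{(k+3)/2}}$.

Apply Taylor's formula to $F_\vartheta$ at $-\Lambda$, and use $y_+=(\varphi(y)-\alpha y)/(1-\alpha)$. On $\mathbb B_\Lambda$ this gives
$$F(z)=A(z)+\frac1{1-\alpha}\int_{\mathbb S^{k-1}}\int_{-\Lambda}^{\Lambda}F_\vartheta''(y)\,\varphi(\vartheta\cdot z-y)\,dy\,d\vartheta .$$
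Here $A$ is affine, with coefficients at most $C\Lambda^2\|F\|_{H^{(k+3)/2}}$, so it is covered by (a).

Under the measure $|a|^2d\gamma$, the pair $(\vartheta,y)=(a,-b)/|a|$ has density $\varrho(y)=c(1+y^2)^{-(k+3)/2}$. By homogeneity of $\varphi$, the double integral equals $\langle w,\phi(z)\rangle$ for
$$w=|a|\,F_\vartheta''(y)\,\mathbf 1_{|y|\le\Lambda}/\varrho(y).$$
This weight satisfies $\|w\|^2\le C\Lambda^{k+3}\int\|F_\vartheta''\|^2_{L^2}d\vartheta$.

(c) Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ near $0$. For a unit vector $\mathbf e$, consider
$$F_0(z')=\chi\big((z'-z)/s\big),\qquad F_1(z')=F_0(z')\,\mathbf e\cdot(z'-z)/s .$$
Both have $H^{(k+3)/2}$ norm at most $Cs^{-3/2}$. Let $w_0,w_1$ represent them as in (b).

Each $\mathcal N(w_i)$ is uncorrelated with the generators of $\mathcal F$, hence independent of $\mathcal F$. Also $\operatorname{Cov}(G(z),\mathcal N(w_0))=1$ and $\operatorname{Cov}(\partial_{\mathbf e}G(z),\mathcal N(w_1))=1/s$. By Cauchy–Schwarz, the two conditional variances are at least $\|w_0\|^{-2}$ and $s^{-2}\|w_1\|^{-2}$.

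(d) Choose $C_0$ with $\mathbb P(\|G\|_*\le C_0)\ge\frac12$. In addition, require $|G|\le s^2$ and $|\partial_iG|\le s$ for all $i$ at each center. Each of these $(k+1)m$ conditions has probability at least $cs^2/\Lambda$. Inequality (5) bounds the probability of the intersection from below, and on the intersection Taylor's formula gives the stated bounds on $E$. □

**Proof of Theorem 2.1.** A nonnegative function with $K$-Lipschitz derivative satisfies $|\partial_2\mathcal L|^2\le2K\mathcal L$. So $R$ is finite on $L^2(P_X)$ and has a $K$-Lipschitz gradient $R'$ there. By Lemma B.1(a), $W\mapsto f_W\in C(I)$ is $C^1$. Hence $R(W)$ is $C^1$, with the gradient in (2).

On a bounded set of weights, $\nabla_\ell R$ lies in a fixed multiple of the closed convex hull of $\{\mathbf e\otimes\Phi(z):|\mathbf e|\le1,\ |z|\le\Lambda\}$ for some $\Lambda$. This hull is compact. Schauder's theorem, applied to the integral form of (2), gives local solutions.

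The chain rule gives the identity in (3), and Cauchy–Schwarz gives the inequality. The inequality rules out blow-up, so solutions extend to $[0,\infty)$. □

## C Lemmas and Proof of Theorem 3.1

### C.1 Conventions

All statements are for large integers $n$. The symbol $\Pi$ denotes a power of $n$ whose exponent depends only on $d,d_0,r,L$ and on exponents fixed earlier. It may change from line to line and absorbs constants and logarithms.

Each step uses a scale $\eta=n^{-Q}$. The factors $\Pi$ in that step do not depend on $Q$. The integer $Q$ is chosen last, so large that each of these finitely many factors is at most $\eta^{-0.01}$.

Almost surely $\|G_j\|_*\le n$ for all $j$ and all large $n$, and we assume this. Call $v=(v_1,\dots,v_{L-1})$ *admissible* if $\|v_j\|_{\mathcal H}\le n$ for all $j$. Put $g_j=G_j+v_j$ and $h_j=g_j\circ\dots\circ g_1\circ\iota$. By Lemma B.1(a) and the chain rule, there is a fixed power $\Lambda$ of $n$ such that every admissible $v$ satisfies
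$$\sup|h_j|+\sup\|Dh_j\|+[Dh_j]_{2/5}\le\Lambda-1\qquad(0\le j<L).$$

### C.2 Fresh Noise Imitates Any Weights

Let $G'$ be an independent copy of $G$. Put
$$\tilde g_j=G_j+\eta^{0.4}G_j',\qquad \tilde h_j=\tilde g_j\circ\dots\circ\tilde g_1\circ\iota .$$
The fields $\tilde g_j$ are independent, and $\tilde g_j$ has the law of $(1+\eta^{0.8})^{1/2}G_j$. So Lemma B.1(c) applies to them. Say that $\tilde h$ *shadows* $v$ if, for all $j<L$,
$$\sup_I|\tilde h_j-h_j|\le\eta^{1.6},\qquad \sup_I\|D\tilde h_j-Dh_j\|\le\eta^{0.6}.$$

**Lemma C.1.** *Fix $G$ and an admissible $v$. With probability at least $\exp(-\eta^{-0.95d})$ over $G'$, the network $\tilde h$ shadows $v$.*

*Proof.* Put $s=\eta^{0.9}$. The set $h_{j-1}(I)$ contains an $s$-net of at most $\Pi s^{-d}$ points. Let $E_j$ be the union of the balls of radius $2s$ about them. Put $\Delta_j=\tilde g_j-g_j=\eta^{0.4}(G_j'-\eta^{-0.4}v_j)$. By (4) and Lemma B.1(d), the event
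$$|\Delta_j|\le C\eta^{1.66}\quad\text{and}\quad\|D\Delta_j\|\le C\eta^{0.76}\quad\text{on }E_j,\text{ for all }j<L,$$
has probability at least $\exp(-Ln^2\eta^{-0.8}-\Pi\eta^{-0.9d})\ge\exp(-\eta^{-0.95d})$.

On this event, induction on $j$ gives
$$|\tilde h_j-h_j|\le|\Delta_j(\tilde h_{j-1})|+Cn|\tilde h_{j-1}-h_{j-1}|\le\Pi\eta^{1.66}.$$
This bound is below $s$, so $\tilde h_j(I)\subset E_{j+1}$ and the induction continues. Next,
$$D\tilde h_j-Dh_j=\big(D\Delta_j(\tilde h_{j-1})+Dg_j(\tilde h_{j-1})-Dg_j(h_{j-1})\big)D\tilde h_{j-1}+Dg_j(h_{j-1})\big(D\tilde h_{j-1}-Dh_{j-1}\big).$$
A second induction bounds this by $\Pi(\eta^{0.76}+(\eta^{1.66})^{2/5})\le\Pi\eta^{0.66}$. Since $\Pi\le\eta^{-0.01}$, both shadowing bounds follow. □

### C.3 Counting Coincidences

Let $\mu$ be a fixed negative power of $n$, and put $M=\lceil\mu\eta^{-d}\rceil$. Consider the $\eta^{-d}$ grids
$$(u+\eta\mathbb Z^d)\cap[0,1)^d,\qquad u\in\eta^2\mathbb Z^d\cap[0,\eta)^d .$$
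A *pattern* is a set $\{u_1,\dots,u_M\}$ of $M$ points of one of these grids.

**Lemma C.2.** *(a) If $T\subset I$ is Borel and $|T|\ge\mu$, then some pattern lies within distance $\sqrt d\,\eta^2$ of $T$.*

*(b) Attach to each pattern at most $\Pi$ events, each determined by $\tilde g$ and of probability at most $(\Pi\eta^{0.1})^M$. Almost surely in $G$, for all large $n$, there is no admissible $v$ such that shadowing $v$ forces one of these events.*

*Proof.* (a) Averaged over all real shifts $u\in[0,\eta)^d$, the grid $u+\eta\mathbb Z^d$ has $|T|\eta^{-d}$ points in $T\cap[0,1)^d$. Choose a shift with at least $M$ such points, and round it down to $\eta^2\mathbb Z^d$.

(b) There are at most $\eta^{-d}(e/\mu)^M$ patterns, and $M\ge\eta^{-0.99d}$. So the union $\mathcal A_n$ of all attached events satisfies
$$\mathbb P(\mathcal A_n)\le\Pi\eta^{-d}(\Pi\eta^{0.1})^M\le\exp(-\eta^{-0.99d}).$$
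If such a $v$ exists, Lemma C.1 gives $\mathbb P(\mathcal A_n\mid G)\ge\exp(-\eta^{-0.95d})$. By Markov's inequality, this last condition on $G$ has probability at most $\exp(\eta^{-0.95d}-\eta^{-0.99d})$. These bounds are summable in $n$, and the Borel–Cantelli lemma applies. □

### C.4 Proof of Theorem 3.1

Call a compact set $S\subset I$ *$\lambda$-good* for a map $h$ if $\sigma_{\min}(Dh(u))\ge\lambda$ and $|h(u)-h(u')|\ge\lambda|u-u'|$ for all $u,u'\in S$. We prove the following by induction on $\ell<L$.

> There is $q_\ell$ such that, almost surely, for all large $n$ and all admissible $v$, the map $h_\ell$ has an $n^{-q_\ell}$-good set whose complement has measure at most $2\ell/n$.

The theorem follows by applying the case $\ell=L-1$ with $n^2$ in place of $n$. Indeed, $\|\langle W_j,\Phi\rangle\|_{\mathcal H}\le C\|W_j\|$ by Lemma B.1(a).

For $\ell=0$, take the set $I$ and $q_0=1$. For $\ell\ge1$, let $S$ be the $\lambda$-good set for $h_{\ell-1}$, where $\lambda=n^{-q_{\ell-1}}$. For a pattern, write $z_i=\tilde h_{\ell-1}(u_i)$ and $J_i=D\tilde h_{\ell-1}(u_i)$.

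Moving a point by $\sqrt d\,\eta^2$ changes each $h_j$ by at most $\Pi\eta^2$ and each $Dh_j$ by at most $\Pi\eta^{0.8}$. So if the pattern lies within $\sqrt d\,\eta^2$ of $S$ and $\tilde h$ shadows $v$, then
$$z_i\in\mathbb B_\Lambda,\qquad |z_i-z_j|\ge\lambda\eta/2\quad(i\ne j),\qquad \sigma_{\min}(J_i)\ge\lambda/2. \tag{6}$$

**Step 1: The Jacobian does not degenerate.** Attach to each pattern the event that (6) holds and
$$\sigma_{\min}\big(D\tilde g_\ell(z_i)J_i\big)\le2\eta^{0.6}\qquad(i=1,\dots,M). \tag{7}$$
Condition on the lower layers of $\tilde g$, which determine (6), and suppose that (6) holds. Reveal the matrices $D\tilde g_\ell(z_i)$ one at a time.

Apply Lemma B.1(c) with $s=\lambda\eta/4$. Given the past, the $r\times d$ matrix $D\tilde g_\ell(z_i)J_i$ has independent Gaussian rows with covariance at least $\sigma^2\mathrm{Id}$, where $\sigma=\eta^{0.5}/\Pi$. In law, it is therefore the sum of a matrix with i.i.d. $N(0,\sigma^2)$ entries and an independent matrix.

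If its least singular value is at most $\varepsilon$, then some column is within $\sqrt d\,\varepsilon$ of the span of the other columns. That span is a proper subspace of $\mathbb R^r$, so this has probability at most $d^{3/2}\varepsilon/\sigma$. With $\varepsilon=2\eta^{0.6}$, the attached event has probability at most $(\Pi\eta^{0.1})^M$.

Now suppose that, for some admissible $v$, the set $T=\{u\in S:\sigma_{\min}(Dh_\ell(u))<\eta\}$ has measure at least $\mu=1/n$. Take the pattern given by Lemma C.2(a). Shadowing $v$ forces (6). It also forces (7), because $\eta+\Pi\eta^{0.8}+\eta^{0.6}\le2\eta^{0.6}$. Lemma C.2(b) excludes this.

Fix the exponent $Q$ used in this step, and rename its scale $\lambda'=\eta$. We have shown that the compact set
$$S'=\{u\in S:\sigma_{\min}(Dh_\ell(u))\ge\lambda'\}$$
satisfies $|S\setminus S'|<1/n$.

**Step 2: Nearby points stay apart.** Fix a negative power $\delta$ of $n$ with $\Lambda\delta^{2/5}\le\lambda'/4$. Within distance $\delta$ of a point $u\in S'$, the Jacobian $Dh_\ell$ differs from $Dh_\ell(u)$ by at most $\lambda'/4$. Hence
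$$|h_\ell(u)-h_\ell(u')|\ge\tfrac34\lambda'|u-u'|\qquad(u\in S',\ |u-u'|\le\delta). \tag{8}$$
Cut $I$ into closed cubes of side $\kappa$, a negative integer power of $n$ with $\Lambda\sqrt d\,\kappa\le\lambda\delta/4$. These cubes have diameter at most $\delta$.

**Step 3: Distant points stay apart.** Take $\mu=\kappa^d/n$ and a new scale $\eta$. To each pattern and each cube $V$, attach the event that (6) and the following three conditions hold.

- (i) The set $\tilde h_{\ell-1}(V)$ lies in $\mathbb B_\Lambda$, at distance at least $\lambda\eta/2$ from every $z_i$.
- (ii) For $u,u'\in V$, we have $\frac12\lambda'|u-u'|\le|\tilde h_\ell(u)-\tilde h_\ell(u')|\le\Lambda|u-u'|$.
- (iii) Every $\tilde g_\ell(z_i)$ is within $\varepsilon=3\eta^{1.6}$ of $\Gamma=\tilde h_\ell(V)$.

Condition on the lower layers and on the restriction of $\tilde g_\ell$ to $\tilde h_{\ell-1}(V)$. This determines $\Gamma$ and whether (6), (i) and (ii) hold. Suppose that they do, and reveal the values $\tilde g_\ell(z_i)$ one at a time. By Lemma B.1(c), each is conditionally a mixture of Gaussians with covariance $\sigma^2\mathrm{Id}_r$, where now $\sigma=\eta^{1.5}/\Pi\ge\varepsilon$.

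Tile $\mathbb R^r$ by cubes of side $\sigma$. By the lower bound in (ii), the points of $V$ mapped within $\varepsilon$ of a given tile form a set of diameter at most $\Pi\sigma$. That set is covered by $\Pi(\sigma/\varepsilon)^d$ sets of diameter $\varepsilon/\Lambda$. By the upper bound in (ii), the $\varepsilon$-neighborhood of $\Gamma$ therefore meets the tile in volume at most $\Pi(\sigma/\varepsilon)^d\varepsilon^r$.

The suprema of the Gaussian density over the tiles sum to at most $C\sigma^{-r}$, whatever its mean. Each condition in (iii) thus has conditional probability at most
$$\Pi(\varepsilon/\sigma)^{r-d}\le\Pi\eta^{0.1}.$$
This is where $r\ge d+1$ is needed. The attached event has probability at most $(\Pi\eta^{0.1})^M$.

For an admissible $v$, let $T$ be the compact set of points $u\in S'$ that have a *partner*: a point $u'\in S'$ with $|u-u'|\ge\delta$ and $|h_\ell(u)-h_\ell(u')|\le\eta^2$. Suppose that $|T|\ge1/n$. Then, for some cube $V$, the points with a partner in $V$ have measure at least $\mu$. Take a pattern near them by Lemma C.2(a). If $\tilde h$ shadows $v$, then (6) holds, and so do the other three conditions:

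- Under $h_{\ell-1}$, a point and its partner are at least $\lambda\delta$ apart, while $h_{\ell-1}(V)$ has diameter at most $\lambda\delta/4$. This gives (i).
- The cube $V$ contains a point $u'\in S'$. On the convex set $V$, the Jacobian $D\tilde h_\ell$ is within $\lambda'/4+\eta^{0.6}\le\lambda'/2$ of $Dh_\ell(u')$, and has norm at most $\Lambda$. This gives (ii).
- The distance from $\tilde g_\ell(z_i)=\tilde h_\ell(u_i)$ to $\Gamma$ is at most $2\eta^{1.6}+\Pi\eta^2$. This gives (iii).

Lemma C.2(b) excludes this, so $|T|<1/n$.

Choose a compact set $S''\subset S'\setminus T$ with $|S\setminus S''|\le2/n$. Pairs in $S''$ at distance at most $\delta$ satisfy (8). Other pairs have images more than $\eta^2\ge\eta^2|u-u'|/\sqrt d$ apart. So $S''$ is $\eta^3$-good for $h_\ell$, which completes the induction. □

## D Lemmas and Proofs of Convergence

Work on the event where Theorem 3.1 holds and all $\|G_\ell\|_*$ are finite. This event does not depend on the data law, the loss, the schedules or the starting point.

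**Lemma D.1 (Gradient inequality).** *There is $p=p(d,d_0,r,L)$ with the following property. Let $F$ be Lipschitz on $I$, and let $n\ge n_0(G,F)$. For every $W$ with $\max_{\ell<L}\|W_\ell\|\le n$, there is an output weight $W_L^\circ$ with $\|W_L^\circ\|\le n^p$ whose network $f^\circ$, with the same hidden weights, satisfies*
$$\|f^\circ-F\|_{L^2}^2\le\delta_n^2:=n^{-2}+(2\|F\|_\infty+1)^2\sup_{|A|\le1/n}\mathbb P(U\in A).$$
*Put $\varepsilon_n=\|R'(F)\|\delta_n+K\delta_n^2/2$, which tends to $0$. Then $R(f^\circ)\le R(F)+\varepsilon_n$ and, for a convex loss,*
$$R(W)\le R(F)+\varepsilon_n+(\|W_L\|+n^p)\,\|\nabla_LR(W)\|. \tag{9}$$

*Proof.* Let $h=h_{L-1}$, and let $S$ be given by Theorem 3.1. The range of $h$ lies in $\mathbb B_\Lambda$ for a power $\Lambda$ of $n$. The function $F\circ(h|_S)^{-1}$ is $\Pi$-Lipschitz on $h(S)$. Extend it to a $\Pi$-Lipschitz function $\tilde F$ on $\mathbb R^r$ with $|\tilde F|\le\|F\|_\infty$.

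Mollify $\tilde F-G_L$ at a scale $1/\Pi$, so that it changes by at most $1/n$. Multiply by a smooth cutoff equal to $1$ on $\mathbb B_\Lambda$ and supported in $\mathbb B_{2\Lambda}$. The result has $H^{(r+3)/2}$ norm at most $\Pi$.

Lemma B.1(b) now gives $W_L^\circ$ of norm at most $\Pi$ with $|f^\circ-\tilde F\circ h|\le1/n$ on $I$. Since $\tilde F\circ h=F$ on $S$, the $L^2$ bound follows. Also $\delta_n\to0$, because $U$ has a density.

The bound on $R(f^\circ)$ holds because $R'$ is $K$-Lipschitz. Convexity in $W_L$ gives $R(W)\le R(f^\circ)+\langle\nabla_LR(W),W_L-W_L^\circ\rangle$, and hence (9). □

The next lemma is a variant of Łojasiewicz's path-length argument.

**Lemma D.2 (Descent).** *Suppose that a solution satisfies $R\le\beta+(\|W_L\|+A)\|\nabla_LR\|$ on $[0,t]$, with $\beta\ge0$ and $A>0$. Then*
$$R(W(t))\le\beta+\left(\frac{R(W(0))^2\,(\|W_L(0)\|+A)^2}{3\,\Xi_L(t)}\right)^{1/3}.$$

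*Proof.* Put $\mathcal E=R-\beta$. Since $R$ is nonincreasing, we may assume $\mathcal E>0$ on $[0,t]$. Let
$$\mathcal P(s)=A+\|W_L(0)\|+\int_0^s\xi_L\|\nabla_LR\|.$$
Then $\mathcal E\le\mathcal P\|\nabla_LR\|$. By (3),
$$(\mathcal E\mathcal P)'\le\xi_L\|\nabla_LR\|\,\big(\mathcal E-\mathcal P\|\nabla_LR\|\big)\le0 .$$
With $c=\mathcal E(0)\mathcal P(0)$, it follows that $\|\nabla_LR\|\ge\mathcal E/\mathcal P\ge\mathcal E^2/c$. Using (3) again gives $(\mathcal E^{-3})'\ge3\xi_L/c^2$. Integrate over $[0,t]$. □

**Proof of Theorem 2.2.** Put $\theta=1/(2p+3)$.

*Part 2.* If the second alternative fails, then $\rho(t)\le C\,\Xi_L(t)^\theta$ along a sequence of times tending to infinity, for some $C>0$. Fix a Lipschitz $F$. At these times, take $n=\lceil C\,\Xi_L(t)^\theta\rceil$, which eventually exceeds $n_0$.

Inequality (9) holds on all of $[0,t]$. Since $(2p\theta-1)/3=-\theta$, Lemma D.2 gives
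$$R(W(t))\le R(F)+\varepsilon_n+O\big(\Xi_L(t)^{-\theta}\big). \tag{10}$$
The risk is nonincreasing, so its limit is at most $R(F)$. Lipschitz functions are dense in $L^2$ and $R$ is continuous there. Hence the limit is $R^*$.

*Part 1.* By (3), $\rho(t)=O(\Xi_L(t)^\theta)$. So Part 2 applies, and (10) holds for all large $t$.

*Part 3.* The dynamics is the gradient flow of $R+\frac\omega2\sum_{\ell<L}\|W_\ell\|^2$. So the hidden weights are bounded and $\int_0^\infty\|\nabla_LR\|^2<\infty$. It follows that $\|W_L(t)\|=O(\sqrt t)$ and $\int_0^t\|\nabla_LR\|=o(\sqrt t)$.

Average (9) over $[0,t]$ with $n$ large and fixed. The upper limit of the averaged risk is at most $R(F)+\varepsilon_n$. Let $n\to\infty$, and then take the infimum over $F$.

*Part 4.* If $\nabla_LR(W)=0$, then the function $\mathbb E[\partial_2\mathcal L(Y,f_W(X))\mid X]\in L^2$ is orthogonal to $f^\circ-f_W$ for every output weight $W_L^\circ$. The approximation in Lemma D.1 does not use convexity. Letting $n\to\infty$ there shows that this function is orthogonal to $F-f_W$ for every Lipschitz $F$. Hence it vanishes. □

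**Proof of Theorem 2.3.** In (10), take $F$ to be the Lipschitz minimizer. Then $R'(F)=0$, and the bounded density gives $\varepsilon_n=O(1/n)=O(\Xi_L(t)^{-\theta})$. □

## E Finite Networks: Proof of Theorem 2.4

Let $\hat R$ be the empirical risk. Let $G^\nu_\ell$ and $\Phi^\nu$ be the initial layer maps and feature maps at width $N_\nu$.

The empirical risk is a $C^1$ function of locally Lipschitz semialgebraic functions of the weights. It therefore obeys the chain rule with Clarke subgradients along absolutely continuous curves [16]. Its partial gradient in $W_L$ is continuous and equals the last block of every subgradient. So (3) and Lemma D.2 hold for $\hat R$.

**Step 1: Coupling.** The central limit theorem and the bound $\mathbb E|G^\nu_\ell(z)-G^\nu_\ell(z')|^{j}\le C_j|z-z'|^j$, for all even $j$, show that $G^\nu_\ell\to G_\ell$ in law, locally uniformly. By the law of large numbers, the following converge in probability to their population values:

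- the kernels $\langle\Phi^\nu(z),\Phi^\nu(z')\rangle$ at rational points;
- the averages of $|(a_{\ell,j},b_{\ell,j})|^2$ over $j$;
- the values $\hat R(f)$, for $f$ in a countable dense subset of $C(I)$ containing $0$.

By Skorokhod's theorem, we may assume that all these convergences hold almost surely. The trajectories are carried over by their conditional laws.

The bound $|\partial_2\mathcal L(y,s)|\le\sqrt{2K\mathcal L(y,0)}+K|s|$ makes the functionals $\hat R$ equi-Lipschitz on bounded subsets of $C(I)$. So $\hat R\to R$ uniformly on compact subsets of $C(I)$.

**Step 2: Output weights at finite width.** Fix a Lipschitz $F$ and $n\ge n_0(G,F)$. We claim that, for large $\nu$, any hidden displacements of norm at most $n$ admit an output displacement of norm at most $2n^p$ with
$$\hat R\le R(F)+\varepsilon_n+1/n .$$
Suppose not, and take counterexamples $W^\nu$ along a subsequence. The functions $v_\ell^\nu=\langle W_\ell^\nu,\Phi^\nu\rangle$ are equi-Lipschitz and bounded at $0$. Along a further subsequence, they converge locally uniformly to functions $v_\ell$.

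For rational points $z_i$ and vectors $\beta_i$, the inequalities
$$\Big|\sum_i\beta_i\cdot v^\nu_\ell(z_i)\Big|^2\le n^2\sum_{i,j}(\beta_i\cdot\beta_j)\,\langle\Phi^\nu(z_i),\Phi^\nu(z_j)\rangle$$
pass to the limit. By the Riesz representation theorem, $v_\ell=\langle W_\ell,\Phi\rangle$ with $\|W_\ell\|\le n$.

Take the weight $W_L^\circ$ of Lemma D.1 for these hidden weights. Project it onto the closed span of the $\Phi(z)$, which leaves the network unchanged. Approximate the projection by a finite sum $\sum_i\beta_i\Phi(z_i)$ with rational $z_i$. At width $N_\nu$, use the output displacement $\sum_i\beta_i\Phi^\nu(z_i)$. Its norm converges, and the resulting networks converge uniformly. For a close enough approximation this contradicts the choice of $W^\nu$, and the claim follows.

**Step 3: Conclusion.** By (3), there is a constant $C$, depending on $G$, with the following property. For each large $t$ and all large $\nu$, the hidden displacements on $[0,t]$ have norm at most $n=\lceil C\,\Xi_L(t)^\theta\rceil$. Step 2, convexity and Lemma D.2 give
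$$\limsup_{\nu\to\infty}\hat R(f_t^\nu)\le R(F)+\varepsilon_n+1/n+O\big(\Xi_L(t)^{-\theta}\big).$$
For fixed $t$, the functions $f_t^\nu$ are bounded and equi-Lipschitz, again by (3). By Step 1, the same bound therefore holds for $R(f_t^\nu)$.

Letting $t\to\infty$ and taking the infimum over $F$ gives $\limsup_t\limsup_\nu R(f_t^\nu)\le R^*$ almost surely. Fatou's lemma yields the statement in probability. □
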